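\documentclass[aps,amsmath,amssymb,12pt,tightenlines,nofootinbib]{revtex4}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\bs{\bm{\sigma}}
\def\bx{\bm{\xi}}
\def\bh{\bm{h}}
\def\bt{\bm{\tau}}
\def\bw{\bm{w}}
\def\bo{\bm{\omega}}
\def\bmx{\bm{x}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\done{\hfill$\square$}

\begin{document}

\title{An elementary proof of the replica symmetric solution of a restricted Boltzmann machine with binary synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A restricted Boltzmann machine with one hidden neuron is a basic model of learning a binary feature from unlabeled data. Huang obtained its free energy, its order parameters and its learning threshold $\alpha_c=\beta^{-4}$ by the replica method. We give a short, self-contained proof of this solution at every temperature and data density. A single cavity estimate bounds from below the information carried by each new example. These lower bounds add up to $\ln 2$ per synapse, which is all the information there is, so they must all be tight. The proof works directly with the binary data. It uses no interpolation, no concentration of the free energy, no reduction to a Gaussian matrix model and no analysis of an algorithm. We also confirm the entropy formula, show that its change of sign is not a phase transition, and correct the slope of the overlap at the threshold.
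\end{abstract}

\maketitle

\section{Introduction}

How many unlabeled examples does it take to learn a hidden feature? The question has an exact answer for a restricted Boltzmann machine (RBM) with one hidden neuron and $N$ binary synapses. Huang and Toyoizumi treated this model as a problem of Bayesian inference~\cite{HT}. Huang then computed its replica symmetric free energy, and found that a feature of strength $\beta$ can be learned from $\alpha N$ examples once $\alpha>\beta^{-4}$~\cite{Huang}. That computation relies on the replica trick and on the assumption of replica symmetry.

The known route to a proof passes through rank-one matrix estimation. A channel universality theorem~\cite{DAM,KXZ} first replaces the binary data by Gaussian data. The Gaussian problem was solved by Miolane, who combined interpolation with the Aizenman--Sims--Starr scheme~\cite{Miolane}. Later proofs use adaptive interpolation~\cite{BMM} or Hamilton--Jacobi equations and convexity~\cite{CMX}. The most economical version we know of is Appendix~B of Ref.~\cite{CCM}, which rests on joint convexity of an enriched free energy and on control of the thermal and disorder fluctuations of the overlap. These methods allow general priors, and so they have to locate first-order transitions.

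For the RBM much less is needed. The proof given here has three steps. We compute what one new example reveals, using Pinsker's inequality and the central limit theorem. We deduce by symmetry that the overlap cannot exceed its predicted value, which bounds from below the information in that example. We then sum over the examples. This one inequality gives both the upper and the lower bound on the free energy. The side information used to prove it can only make a new example less informative, so we never have to estimate its effect on the free energy.

The ingredients have a history. Matching a one-sided bound against a known total is the area argument of coding theory~\cite{MMU}. It was brought to rank-one estimation in Refs.~\cite{DM,DAM}, where the bound has the opposite direction and comes from the state evolution theorem for approximate message passing. The work closest to ours in design is that of Reeves and Pfister on compressed sensing~\cite{RP}, which combines information increments, a fixed-point equation and a boundary condition at infinite sample size. Our choice of side information is a form of the pinning lemma~\cite{Montanari,RT,EM}, and cavity equations for weakly perturbed rank-one models were proved in Refs.~\cite{LM,Miolane}. Our contribution is the reduction to one inequality, together with its short proof for binary data.

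In Sec.~\ref{sec:free} we define the model, state the theorem, and prove the formulas for the threshold and the free energy. Sec.~\ref{sec:over} treats the overlaps and the entropy, and Sec.~\ref{sec:conc} discusses the scope of the argument. Two calculations are carried out in the appendices.

\section{The restricted Boltzmann machine and its free energy}
\label{sec:free}

\subsection{The model}

The true feature $\bx$ is uniform on $\{\pm1\}^N$. Given $\bx$, the pairs $(\bs^a,h_a)\in\{\pm1\}^N\times\{\pm1\}$, $a=1,2,\dots$, are independent, with probability proportional to $\exp(\beta h_a\,\bx\cdot\bs^a/\sqrt N)$. The learner sees only $D_M=(\bs^1,\dots,\bs^M)$. The posterior probability of a candidate $\bx'$ is
\begin{equation}\label{post}
\Prob(\bx'|D_M)=\frac1Z\prod_{a=1}^M\cosh\frac{\beta\,\bx'\cdot\bs^a}{\sqrt N},
\end{equation}
which defines the partition function $Z$. We write $\bx^1,\bx^2$ for two samples from Eq.~(\ref{post}), independent of each other and of $\bx$ given $D_M$. By Bayes' rule, $\bx,\bx^1,\bx^2$ have the same law given $D_M$. This is the Nishimori identity~\cite{Nishimori}.

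Put $\lambda=\beta^2$ and $\theta=\tanh(\beta/\sqrt N)$, so that $N\theta^2\to\lambda$. An equivalent description of the data is
\begin{equation}\label{array}
\sigma_i^a=\xi_i\,h_a\,\epsilon_i^a ,
\end{equation}
where all the signs on the right are independent, the $\xi_i$ and $h_a$ are uniform, and $\E\epsilon_i^a=\theta$. A \emph{noisy copy} of a vector of signs is obtained by multiplying its entries by fresh independent signs of mean $\theta$. Thus a new example is a uniform sign times a noisy copy of $\bx$. In the same way, the data of a new visible neuron are a uniform sign times a noisy copy of $\bh=(h_1,\dots,h_M)$.

Throughout, $H$ denotes Shannon entropy with natural logarithms, $|\cdot|$ the Euclidean norm, and $Dz$ the standard Gaussian measure.

\subsection{The replica symmetric solution}

With $X=\beta(qt+\sqrt{r-q^2}\,y)$, the prediction of Ref.~\cite{Huang} for $N^{-1}\E\ln Z$ is
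\begin{equation}\label{Phi}
\begin{split}
\Phi={}&-q\hat q+\frac{\hat r(r-1)}2+\frac{\alpha\lambda}2(1-r)+\int Dz\,\ln2\cosh(\hat q+\sqrt{\hat r}z)\\
&+\alpha e^{-\lambda/2}\int Dy\,Dt\,\cosh(\beta t)\ln\cosh X,
\end{split}
\end{equation}
evaluated at a solution of
\begin{equation}\label{saddle}
\begin{aligned}
q&=\int Dz\,\tanh(\hat q+\sqrt{\hat r}z),&\quad
\hat q&=\alpha\lambda e^{-\lambda/2}\int Dy\,Dt\,\sinh(\beta t)\tanh X,\\
r&=\int Dz\,\tanh^2(\hat q+\sqrt{\hat r}z),&
\hat r&=\alpha\lambda e^{-\lambda/2}\int Dy\,Dt\,\cosh(\beta t)\tanh^2X
\end{aligned}
\end{equation}
that obeys the Nishimori condition $r=q$, $\hat r=\hat q$. To shorten these formulas, define for $x\ge0$
\begin{equation}
m(x)=\int Dz\,\tanh(x+\sqrt xz),\qquad
\psi(x)=\int Dz\,\ln\cosh(x+\sqrt xz)-\frac x2 .
\end{equation}
We need the following known facts~\cite{DAM,GSV}, which are proved in Appendix~\ref{app:scalar}.

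\begin{lemma}\label{scalar}
The function $m$ is an increasing continuous bijection from $[0,\infty)$ to $[0,1)$, and it also equals $\int Dz\,\tanh^2(x+\sqrt xz)$. The ratio $m(x)/x$ has negative derivative for $x>0$, and $m(x)=x-x^2+o(x^2)$ as $x\to0$. Moreover $\psi'=m/2$ and $\int_0^\infty(1-m(x))\,dx=2\ln2$.
\end{lemma}

The factor $e^{\pm\beta t-\lambda/2}$ shifts the mean of $t$ to $\pm\beta$, which gives $X$ the law of $\pm(\lambda q+\sqrt{\lambda r}z)$. Under the Nishimori condition, Eqs.~(\ref{saddle}) and~(\ref{Phi}) therefore become
\begin{gather}
q=m(\hat q),\qquad \hat q=\alpha\lambda\,m(\lambda q),\label{fixed}\\
\Phi=\ln2+\frac{\alpha\lambda}2+\psi(\hat q)+\alpha\psi(\lambda q)-\frac{q\hat q}2 .\label{Phi2}
\end{gather}

\begin{theorem}\label{main}
Fix $\alpha,\beta>0$, and let $(q,\hat q)$ be the solution of Eq.~(\ref{fixed}) with the largest $q$. Let $N\to\infty$ with $M/N\to\alpha$.
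\begin{enumerate}
\item[(i)] The function $q(\alpha)$ is continuous. It vanishes for $\alpha\le\alpha_c=\beta^{-4}$ and is positive for $\alpha>\alpha_c$.
\item[(ii)] $N^{-1}\E\ln Z\to\Phi$.
\item[(iii)] Both $|\bx\cdot\bx^1|/N$ and $|\bx^1\cdot\bx^2|/N$ converge to $q$ in probability.
\item[(iv)] $N^{-1}\E(1-\beta\partial_\beta)\ln Z\to s=\Phi-\alpha\beta^2$, where the derivative is taken at fixed data.
\end{enumerate}
\end{theorem}

The absolute values in (iii) are necessary, since the posterior is even. The quantity $s$ in (iv) is the entropy formula of Ref.~\cite{Huang} at $r=q$, $\hat r=\hat q$.

\subsection{The threshold and an area identity}
\label{sec:area}

Equation~(\ref{fixed}) always has the solution $q=0$. A number $u\in(0,1)$ gives a solution exactly when $\alpha=A(u)$, where
\begin{equation}\label{A}
A(u)=\frac{m^{-1}(u)}{\lambda\,m(\lambda u)}
=\frac1{\lambda^2}\cdot\frac{m^{-1}(u)}{u}\cdot\frac{\lambda u}{m(\lambda u)} .
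\end{equation}
By Lemma~\ref{scalar}, the last two factors increase strictly from the value $1$ at $u=0$, and $m^{-1}(u)\to\infty$ as $u\to1$. Hence $A$ increases continuously from $\lambda^{-2}$ to $\infty$. So $q(\alpha)=0$ for $\alpha\le\lambda^{-2}$, and $q(\alpha)=A^{-1}(\alpha)$ otherwise. This proves (i).

The information carried by one example at density $a$ will turn out to be
\begin{equation}
j(a)=\psi(\lambda)-\psi(\lambda q(a))=\frac\lambda2\int_{q(a)}^1m(\lambda u)\,du>0 .
\end{equation}
Since $u>q(a)$ is equivalent to $a<A(u)$, exchanging the two integrals gives
\begin{equation}\label{partial}
\begin{split}
\int_0^\alpha j(a)\,da&=\frac\lambda2\int_0^1\min\{\alpha,A(u)\}\,m(\lambda u)\,du
=\frac12\int_0^qm^{-1}(u)\,du+\alpha j(\alpha)\\
&=\frac{q\hat q}2-\psi(\hat q)+\alpha\psi(\lambda)-\alpha\psi(\lambda q).
\end{split}
\end{equation}
Letting $\alpha\to\infty$ in the first equality, we obtain the area identity
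\begin{equation}\label{area}
\int_0^\infty j(a)\,da=\frac12\int_0^1m^{-1}(u)\,du=\frac12\int_0^\infty(1-m(x))\,dx=\ln2 .
\end{equation}

\subsection{The cavity estimate}

Suppose that one more noisy copy of a vector hardly changes its posterior mean. Then a new neuron attached to that vector sees a scalar Gaussian channel. The precise statement is the following, and its proof is in Appendix~\ref{app:cavity}.

\begin{lemma}\label{cavity}
Let $\bw\in\{\pm1\}^n$ be random, with $n=O(N)$, and let $F$ be any finite-valued observation. Let $\bt$ be a noisy copy of $\bw$, let $g$ be a fresh uniform sign, and set $\bs=g\bt$. Write $\bmx=\E[\bw|F]$ and $v=\theta^2|\bmx|^2$. If
\begin{equation}\label{stable}
\E\bigl|\E[\bw|F,\bt]-\bmx\bigr|^2=o(N),
\end{equation}
then
\begin{gather}
H(\bs|F)=n\ln2-\E\psi(v)+o(1),\label{cavH}\\
\E\bigl[\,\E[g|F,\bs]^2\,\big|\,F\bigr]-m(v)\to0\quad\text{in }L^1 .\label{cavm}
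\end{gather}
\end{lemma}

To meet condition~(\ref{stable}), we give the learner a few noisy copies $\bt^1,\bt^2,\dots$ of the whole vector $(\bx,\bh)$. Let $F_k=(D_M,\bt^1,\dots,\bt^k)$ and $\bmx^k=\E[(\bx,\bh)|F_k]$. The martingale $\bmx^k$ has orthogonal increments, and $|\bmx^k|^2\le N+M$. Hence some deterministic $k\le N^{1/4}$ satisfies
\begin{equation}\label{pigeon}
\E|\bmx^{k+1}-\bmx^k|^2\le(N+M)N^{-1/4}=o(N).
\end{equation}
From now on $F=F_k$ for this $k$. By Jensen's inequality, Eq.~(\ref{pigeon}) remains true if we observe, in place of $\bt^{k+1}$, only its $\bx$ part or its $\bh$ part, possibly multiplied by a fresh sign. In particular, Lemma~\ref{cavity} applies both to $\bw=\bx$ and to $\bw=\bh$. Define two random variables in $[0,1]$ by
\begin{equation}
Q=\frac1N\bigl|\E[\bx|F]\bigr|^2,\qquad P=\frac1M\bigl|\E[\bh|F]\bigr|^2 .
\end{equation}

\begin{lemma}\label{upper}
For every $\eta>0$, $\Prob(Q\ge q+\eta)\to0$.
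\end{lemma}

\noindent\emph{Proof.} Add an example $\bs=\bs^{M+1}$ with hidden state $g=h_{M+1}$, and also reveal $k$ noisy copies of $g$. The enlarged observation $F'$ is exactly $F_k$ for a system with $M+1$ examples. Let $Q',P'$ be the corresponding quantities, and put
\[
\Delta=P-m(\lambda Q),\qquad\Delta'=P'-m(\lambda Q').
\]
Passing from $F$ to $(F,\bs)$ moves the posterior mean of $(\bx,\bh)$ by $o(N)$ in expected squared norm, by the remark after Eq.~(\ref{pigeon}). Passing from $(F,\bs)$ to $F'$ multiplies the unnormalized posterior weights by factors between $e^{-k\beta/\sqrt N}$ and $e^{k\beta/\sqrt N}$. It therefore moves the mean of each spin by $O(N^{-1/4})$. It follows that $Q'-Q$, $P'-P$, $\Delta'-\Delta$ and $\E[g|F']-\E[g|F,\bs]$ all tend to zero in $L^1$.

Permuting the $M+1$ hidden states together with their observations preserves the joint law and leaves $\Delta'$ unchanged. Thus $\E[P'\Delta']=\E\bigl[\E[g|F']^2\Delta'\bigr]$. All the variables involved are bounded, so
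\begin{equation}
\begin{split}
\E\Delta'^2&=\E\Bigl[\bigl(\E[g|F']^2-m(\lambda Q')\bigr)\Delta'\Bigr]\\
&=\E\Bigl[\bigl(\E[g|F,\bs]^2-m(\lambda Q)\bigr)\Delta\Bigr]+o(1)=o(1).
\end{split}
\end{equation}
The last step is Eq.~(\ref{cavm}), since $\Delta$ is a function of $F$ and $v=N\theta^2Q=\lambda Q+o(1)$. We conclude that $P-m(\lambda Q)\to0$ in probability.

At fixed $\theta$, Eq.~(\ref{array}) and the definition of $F$ treat $\bx$ and $\bh$ alike. We may therefore repeat the argument with a new visible neuron, for which $v=M\theta^2P=\alpha\lambda P+o(1)$. This gives $Q-m(\alpha\lambda P)\to0$. Together,
\[
Q-m\bigl(\alpha\lambda\,m(\lambda Q)\bigr)\to0\quad\text{in probability.}
\]
The left side is a continuous function of $Q$ with no zero in $[q+\eta,1]$, and the lemma follows.\done

\subsection{Summing over the examples}

Let $S_M=H(\bx|D_M)$, and let $J_M=S_M-S_{M+1}\ge0$ be the information about $\bx$ carried by the next example $\bs=\bs^{M+1}$. Since $\bs$ is independent of $D_M$ given $\bx$,
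\begin{equation}\label{J}
J_M=H(\bs|D_M)-H(\bs|\bx).
\end{equation}
Apply Eq.~(\ref{cavH}) once with the observation $F$, and once with the observation $\bx$, for which condition~(\ref{stable}) is trivial. This gives
\[
H(\bs|F)-H(\bs|\bx)=\psi(\lambda)-\E\psi(\lambda Q)+o(1).
\]
The function $\psi$ is continuous and increasing, so by Lemma~\ref{upper} the negative part of $\psi(\lambda q)-\psi(\lambda Q)$ has mean $o(1)$. Therefore
\begin{equation}\label{key}
J_M=j(\alpha)+\bigl[H(\bs|D_M)-H(\bs|F)\bigr]+\E\bigl|\psi(\lambda q)-\psi(\lambda Q)\bigr|+o(1).
\end{equation}
The bracket is nonnegative because $F$ contains $D_M$. As $\alpha$ was arbitrary, we have proved the inequality announced in the introduction:
\begin{equation}\label{oneside}
\liminf_{N\to\infty}J_{\lfloor aN\rfloor}\ge j(a)\qquad\text{for every }a>0 .
\end{equation}

The entropy $S_M$ starts at $N\ln2$ and is never negative. Hence
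\[
\int_{M/N}^\infty J_{\lfloor aN\rfloor}\,da\;\le\;\frac{S_M}N\;=\;\ln2-\int_0^{M/N}J_{\lfloor aN\rfloor}\,da .
\]
Fatou's lemma, applied to each integral, yields
\begin{equation}\label{squeeze}
\int_\alpha^\infty j(a)\,da\le\liminf\frac{S_M}N\le\limsup\frac{S_M}N\le\ln2-\int_0^\alpha j(a)\,da .
\end{equation}
By the area identity~(\ref{area}) the two ends are equal, so $S_M/N$ converges to their common value.

It remains to pass from $S_M$ to $Z$. Let $X_a=\beta\,\bx\cdot\bs^a/\sqrt N$. Evaluating Eq.~(\ref{post}) at the true feature and averaging its logarithm gives
\begin{equation}\label{ZS}
\E\ln Z=S_M+M\,\E\ln\cosh X_1 .
\end{equation}
The variable $h_1X_1=\beta N^{-1/2}\sum_i\epsilon_i^1$ has bounded second moment and converges in law to $\lambda+\sqrt\lambda z$. So $\E\ln\cosh X_1\to\psi(\lambda)+\lambda/2$, and
\begin{equation}\label{final}
\frac1N\E\ln Z\to\ln2-\int_0^\alpha j(a)\,da+\alpha\psi(\lambda)+\frac{\alpha\lambda}2=\Phi
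\end{equation}
by Eqs.~(\ref{partial}) and~(\ref{Phi2}). This proves (ii).

\section{Order parameters and entropy}
\label{sec:over}

\subsection{Convergence of the overlaps}

We obtain (iii) from the case of equality in Eq.~(\ref{key}). By Eq.~(\ref{J}) and exchangeability of the examples, $J_M$ is nonincreasing in $M$. So $J_M\le(S_{M-l}-S_M)/l$ for $l=\lfloor\eta N\rfloor$ and $0<\eta<\alpha$. By Eq.~(\ref{squeeze}) this bound tends to $\eta^{-1}\int_{\alpha-\eta}^\alpha j(a)\,da$. Letting $\eta\to0$ gives $\limsup J_M\le j(\alpha)$. Both nonnegative remainders in Eq.~(\ref{key}) must then vanish in the limit:
\begin{equation}\label{tight}
H(\bs|D_M)-H(\bs|F)\to0,\qquad Q\to q\quad\text{in probability.}
\end{equation}

Let $L_D$ and $L_F$ be the densities of $\bs$ given $D_M$ and given $F$, relative to the uniform measure. We evaluate them at an independent uniform point $\bo\in\{\pm1\}^N$. The first limit in Eq.~(\ref{tight}) says that $\E L_F\ln(L_F/L_D)\to0$. By Eq.~(\ref{pinsker}) of Appendix~\ref{app:cavity}, $L_D-L_F\to0$ in $L^2$. By Eq.~(\ref{product}), $L_F$ is in turn close in $L^2$ to the even part of $\prod_i(1+\theta x_i\omega_i)$, where $\bmx=\E[\bx|F]$. Write $x_B=\prod_{i\in B}x_i$ for a set $B$ of sites, and similarly for other vectors. Expanding the products, we have shown that
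\[
\sum_{|B|\text{ even}}\theta^{|B|}\,\E[\xi_B|D_M]\,\omega_B-\sum_{|B|\text{ even}}\theta^{|B|}\,x_B\,\omega_B\to0\quad\text{in }L^2 .
\]
The $\omega_B$ are orthonormal. For each even $d$, the parts of degree $d$ of the two sums therefore have asymptotically equal norms. With $R=\bx^1\cdot\bx^2/N$, their squared norms are
\[
\theta^{2d}\sum_{|B|=d}\E\,\xi_B^1\xi_B^2=\frac{\lambda^d}{d!}\E R^d+o(1),\qquad
\theta^{2d}\sum_{|B|=d}\E\,x_B^2=\frac{\lambda^d}{d!}\E Q^d+o(1),
\]
because only $O(N^{d-1})$ of the $d$-tuples of sites contain a repetition. Thus $\E R^2\to q^2$ and $\E R^4\to q^4$, so $\E(R^2-q^2)^2\to0$. By the Nishimori identity, $\bx\cdot\bx^1/N$ has the same law as $R$. This proves (iii).

Near the threshold, Lemma~\ref{scalar} and Eq.~(\ref{A}) give $A(u)=\lambda^{-2}[1+(1+\lambda)u+o(u)]$. Hence
\begin{equation}
q\sim\frac{\beta^4}{1+\beta^2}\,(\alpha-\alpha_c)\qquad\text{as }\alpha\downarrow\alpha_c .
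\end{equation}
This corrects the coefficient $\beta^2$ reported in Ref.~\cite{Huang} for the same equations.

\subsection{The entropy and its change of sign}

The quantity $\beta\partial_\beta\ln Z$ is a posterior average, in which the Nishimori identity lets us replace the sample by $\bx$. Since $\tanh X_a=\E[h_a|\bx,\bs^a]$, we get
\begin{equation}\label{energy}
\E\,\beta\partial_\beta\ln Z=\sum_{a=1}^M\E[X_a\tanh X_a]=\sum_{a=1}^M\E[h_aX_a]=M\beta\sqrt N\,\theta .
\end{equation}
After division by $N$ this tends to $\alpha\beta^2$. Together with (ii) this proves (iv), and the proof of Theorem~\ref{main} is complete.\done

By Eqs.~(\ref{area}) and~(\ref{final}),
\begin{equation}
s=\int_\alpha^\infty j(a)\,da-\frac\alpha2\int_0^\lambda(1-m(x))\,dx .
\end{equation}
So $s$ decreases strictly from $\ln2$ to $-\infty$ as $\alpha$ grows, and it equals $\ln2-\alpha\beta^2/2$ for $\alpha\le\alpha_c$. Its only zero lies below $\alpha_c$ exactly when $\beta^{-1}>\sqrt{2\ln2}$. This is the entropy crisis found in Ref.~\cite{Huang}.

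That paper takes the crisis as evidence of a discontinuous transition, but no such transition occurs. The replica symmetric formula holds for all $\alpha$, the overlap is continuous, and both are smooth away from $\alpha_c$ because $A'>0$. A negative $s$ is no contradiction, since $s$ is not the Shannon entropy of the posterior. Indeed $H(\bh|\bx,D_M)=\sum_a\E[\ln2\cosh X_a-h_aX_a]$, so Eqs.~(\ref{ZS}) and~(\ref{energy}) give
\begin{equation}
\E(1-\beta\partial_\beta)\ln Z=H(\bx,\bh|D_M)-M\ln2 .
\end{equation}
The Shannon entropy per synapse is $S_M/N$. Its limit $\int_\alpha^\infty j(a)\,da$ is positive for every $\alpha$.

\section{Conclusion}
\label{sec:conc}

We have proved the replica symmetric formulas for the free energy, the overlaps and the entropy of the RBM, for all $\alpha,\beta>0$ and including the critical point. The cavity estimate shows only that $Q$ is near some solution of the saddle-point equations. The right solution is then selected by the fact that $N$ binary synapses hold $N$ bits. If the overlap stayed below $q$ on some range of densities, the examples would together reveal more than that.

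The argument uses the monotonicity of $A$, which is what makes the transition continuous. For priors with a first-order transition the area bound is no longer tight, and the general methods of Refs.~\cite{Miolane,BMM,CMX,CCM} are still needed. Our theorem concerns the Bayes-optimal RBM. It makes no claim about the message passing algorithms or the mismatched Hopfield approximation that are also studied in Ref.~\cite{Huang}.

\appendix

\section{Properties of the scalar functions}
\label{app:scalar}

We prove Lemma~\ref{scalar}. For $x>0$, the variable $Y=x+\sqrt xz$ has density $c_xe^ue^{-u^2/2x}$ at $u$, where $c_x$ is a constant. Write $[f]=\int_0^\infty f(u)e^{-u^2/2x}du$. Pairing $u$ with $-u$ gives
\[
1=2c_x[\cosh u],\qquad x=\E Y=2c_x[u\sinh u],
\]
and $\E\tanh Y=\E\tanh^2Y=2c_x[\sinh u\tanh u]$. Consequently
\[
m(x)=\frac{[\tanh^2u\cdot\cosh u]}{[\cosh u]},\qquad
\frac{m(x)}x=\frac{[u^{-1}\tanh u\cdot u\sinh u]}{[u\sinh u]} .
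\]
The $x$-derivative of a ratio $[f\rho]/[\rho]$ is the covariance of $f(u)$ and $u^2/2x^2$ under the density proportional to $\rho(u)e^{-u^2/2x}$ on $(0,\infty)$. It is positive for the increasing function $\tanh^2u$ and negative for the decreasing function $u^{-1}\tanh u$. This gives both monotonicity claims. Clearly $m(0)=0$ and $m(x)\to1$ as $x\to\infty$. From $\tanh Y=Y-Y^3/3+O(|Y|^5)$ we get $m(x)=x-x^2+O(x^{5/2})$ as $x\to0$.

The heat equation $\frac d{dx}\E f(Y)=\E[f'(Y)+f''(Y)/2]$, with $f=\ln\cosh$, gives $\psi'=m+(1-m)/2-1/2=m/2$. Hence
\[
\frac12\int_0^x(1-m(t))\,dt=\frac x2-\psi(x)=\E[Y-\ln\cosh Y]=\ln2-\E\ln(1+e^{-2Y}).
\]
Since $\ln(1+t^2)\le t$ for $t\ge0$, the last expectation lies between $0$ and $\E e^{-Y}=e^{-x/2}$. Letting $x\to\infty$ finishes the proof.\done

\section{Derivation of the cavity estimate}
\label{app:cavity}

We prove Lemma~\ref{cavity}. Densities on $\{\pm1\}^n$ are taken relative to the uniform measure, and are evaluated at a uniform point $\bo$ independent of everything else. Every density $L$ in this paper is a possibly random mixture of products $\prod_i(1+\theta b_i\omega_i)$ with $|b_i|\le1$. By convexity,
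\begin{equation}\label{fourth}
\E L^4\le(1+6\theta^2+\theta^4)^n=O(1).
\end{equation}
For two such densities, Pinsker's inequality gives $(\E|L-L'|)^2\le2\,\E L\ln(L/L')$. In view of Eq.~(\ref{fourth}),
\begin{equation}\label{pinsker}
\E L\ln(L/L')\to0\quad\Longrightarrow\quad\E(L-L')^2\to0 .
\end{equation}

\emph{The noisy copy has nearly independent entries.} Let $\ell$ be the density of $\bt$ given $F$, and let $\ell_0(\bo)=\prod_i(1+\theta x_i\omega_i)$. Given $F$ and $\tau_1,\dots,\tau_{i-1}$, the sign $\tau_i$ has mean $\theta\tilde x_i$, where $\tilde x_i=\E[w_i|F,\tau_1,\dots,\tau_{i-1}]$. The relative entropy of a sign of mean $a$ with respect to a sign of mean $b$ is at most their $\chi^2$ divergence, $(a-b)^2/(1-b^2)$. The chain rule and Jensen's inequality give
\[
\E\,\ell\ln\frac\ell{\ell_0}\le\frac{\theta^2}{1-\theta^2}\sum_i\E(\tilde x_i-x_i)^2
\le\frac{\theta^2}{1-\theta^2}\,\E\bigl|\E[\bw|F,\bt]-\bmx\bigr|^2 .
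\]
This tends to zero by condition~(\ref{stable}), so
\begin{equation}\label{product}
\E(\ell-\ell_0)^2\to0 .
\end{equation}

\emph{Both quantities may be computed with $\ell_0$.} Given $F$, the density of $\bs$ is $(\ell(\bo)+\ell(-\bo))/2$, and Bayes' rule gives
\[
\E[g|F,\bs]=\frac{\ell(\bs)-\ell(-\bs)}{\ell(\bs)+\ell(-\bs)} .
\]
Therefore
\begin{align*}
n\ln2-H(\bs|F)&=\E\,f_1(\ell(\bo),\ell(-\bo)),& f_1(a,b)&=\frac{a+b}2\ln\frac{a+b}2,\\
\E\bigl[\E[g|F,\bs]^2\,\big|\,F\bigr]&=\E_{\bo}\,f_2(\ell(\bo),\ell(-\bo)),& f_2(a,b)&=\frac{(a-b)^2}{2(a+b)} .
\end{align*}
Each of $f=f_1,f_2$ is continuous on $[0,\infty)^2$ and is $O(1+a^2+b^2)$. The difference $f(\ell(\bo),\ell(-\bo))-f(\ell_0(\bo),\ell_0(-\bo))$ tends to zero in probability by Eqs.~(\ref{fourth}) and~(\ref{product}). It is bounded in $L^2$ by Eq.~(\ref{fourth}), so it tends to zero in $L^1$.

\emph{The central limit theorem.} Put $G=\theta\sum_ix_i\omega_i$. Taylor expansion gives
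\[
\ln\ell_0(\pm\bo)=\pm G-v/2+O(n\theta^3),\qquad n\theta^3\to0 .
\]
For fixed $\bmx$, the variable $G$ is a sum of independent centered terms bounded by $\theta$, with total variance $v$. Along any deterministic sequence of vectors $\bmx\in[-1,1]^n$ with $v\to v_0$, it thus converges in law to $\sqrt{v_0}z$. With Eq.~(\ref{fourth}) for uniform integrability, the averages $\E_{\bo}f(\ell_0(\bo),\ell_0(-\bo))$ for $f=f_1,f_2$ converge respectively to
\begin{align*}
\int Dz\,e^{-v_0/2}\cosh(\sqrt{v_0}z)\Bigl[\ln\cosh(\sqrt{v_0}z)-\frac{v_0}2\Bigr]&=\psi(v_0),\\
\int Dz\,e^{-v_0/2}\cosh(\sqrt{v_0}z)\tanh^2(\sqrt{v_0}z)&=m(v_0).
\end{align*}
Both equalities follow by shifting $z$ by $\pm\sqrt{v_0}$. Since $v\le n\theta^2$ is bounded, every sequence of vectors $\bmx$ has a subsequence along which $v$ converges. The two averages are therefore $\psi(v)+o(1)$ and $m(v)+o(1)$, uniformly in $\bmx$. This proves Eqs.~(\ref{cavH}) and~(\ref{cavm}).\done

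\end{document}
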